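# PRINCIPAL PARTS OF ARBITRARY ORDER FOR THE EXPECTED RESOLVENT OF SAMPLE COVARIANCE MATRICES UNDER FOUR MOMENTS AND RESTRICTED DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## Introduction

When the dimension $n$ is comparable with the sample size $N$, the risks of regularized multivariate procedures are expressed through the resolvent $H=(I+tC)^{-1}$ of the sample covariance matrix $C$. The central result of V. I. Serdobolskii's theory [1, Theorem 3.4] approximates $\mathbf EH$ in the spectral norm with a remainder of order $\varepsilon=\sqrt{\gamma+1/N}$. Here $\gamma$ measures the variance of quadratic forms of one observation. The components may be dependent, and only four moments are required. Later work has extended such approximations in many directions, while retaining a principal part determined by the covariance matrix. We shall see that such a principal part cannot have a smaller error on this class of populations.

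In this paper the remainder $\varepsilon$ is replaced by $\varepsilon^k$ for every fixed $k$, **under the same assumptions**. The principal part of order $k$ depends on the population through its covariance matrix and an integral over $k-1$ observations. The constants are polynomial in $n/N$ and in $|t|\sqrt M$, where $M$ is the maximal fourth moment of a projection. No moments above the fourth are needed, however large $k$ is.

Section 1 reviews earlier results and defines the principal parts. Sections 2 and 3 prove an estimate for a fixed number of random vectors. Section 4 contains the main theorem, which also covers joint moments of the entries of $H$ and complex $t$ off the negative half-axis. It extends to smooth compactly supported functions of $C$. In Section 5, for $t\geqslant0$, the principal part of $\mathbf EH$ is reduced to at most $k$-fold integrals of algebraic functions. For $k=2$ this gives a closed formula with remainder $O(\gamma+1/N)$. Section 6 shows, for $n=N$ and $t=1$, that no integral over $k-1$ observations is more accurate in the worst case.

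We use the following notation. Let $x\in\mathbb R^n$ have law $P$, mean zero and covariance matrix $\Sigma$, and let $Q=\mathbf N(0,\Sigma)$. For a sample $x_1,\dots,x_N$ with mean $\bar x$, put
$$
C=N^{-1}\sum_{i=1}^N(x_i-\bar x)(x_i-\bar x)^T,\qquad H=(I+tC)^{-1},\qquad y=n/N .
$$
The letter $e$ denotes a non-random unit vector, $\|\cdot\|$ the spectral norm, and $\|\cdot\|_F$ the Euclidean norm of a matrix or tensor. As in [1], let
$$
M=\sup_e\mathbf E(e^Tx)^4,\qquad
\gamma=M^{-1}\sup_{0\leqslant\Omega\leqslant I}\operatorname{var}(x^T\Omega x/n),\qquad
\varepsilon=\sqrt{\gamma+1/N}.
$$
We assume only that $0<M<\infty$. Then $\gamma\leqslant1$ and $\|\Sigma\|\leqslant\sqrt M$. For $t=|t|\exp(i\phi)$ with $|\phi|<\pi$, put
$$
\tau=\sqrt M\,|t|,\qquad \Lambda=(2+\tau+y)/\cos(\phi/2).
$$
The letter $a$ denotes numbers depending only on the fixed orders $k,r,L$ introduced below. Outside Sections 2 and 3, $c$ denotes a quantity $\Lambda^a$, and $O(h)$ a quantity of norm at most $ch$. The values of $a$ and $c$ may change from line to line.

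## 1. Known principal parts and the statement of the problem

Our starting point is the following finite-sample form of the Marchenko–Pastur equation [2].

**Theorem 1.1** [1, Theorem 3.4]. *Let $t\geqslant0$ and $s(t)=1-y+N^{-1}\mathbf E\operatorname{tr}H$. Then*
$$
\|\mathbf EH-(I+ts(t)\Sigma)^{-1}\|^2\leqslant a\max(1,\tau^6)\max(1,y^3)\,\varepsilon^2,\qquad \operatorname{var}(e^THe)\leqslant a\tau^2/N .
$$

Limit theorems under weak concentration of quadratic forms were proved by Bai and Zhou [3] and Yaskov [4]. Quantitative bounds for dependent components are due to Chouard [5] and Louart [6]. The assumptions of [6], which concern moments of quadratic forms, are the closest to ours. Stark and Dörnemann [7] treat linear images of independent components under four moments. Anisotropic local laws were obtained by Knowles and Yin [8] and, under strong concentration of quadratic forms, by Fan, Ma, Paquette and Wang [9] and by Ma and Misiakiewicz [10]. In all these works the principal part is determined by second moments. The next correction to the *trace* of the resolvent is known from the theory of linear spectral statistics [11], [12]; see [13] for models with dependence. We know of no earlier expansion of the matrix $\mathbf EH$ to arbitrary order under the assumptions of Theorem 1.1.

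Fix an integer $r\geqslant1$. Let $g(j)$ be the expectation of $H^{\otimes r}$ when $j$ of the independent observations have law $P$ and the other $N-j$ have law $Q$. Write $\Delta g(j)=g(j+1)-g(j)$. For $1\leqslant k\leqslant N$, define the *principal part of order $k$* by
$$
\Pi_k=\sum_{j=0}^{k-1}\binom Nj\Delta^jg(0). \tag{1.1}
$$
Thus $\Pi_1$ is the value given by normal theory, and $\Pi_k$ involves at most $k-1$ non-normal observations. The main result, Theorem 4.1, is
$$
\|\mathbf EH^{\otimes r}-\Pi_k\|\leqslant c\,\varepsilon^k .
$$

Formula (1.1) is the expansion that Bergström [14] introduced for sums of independent variables. Its first step is Lindeberg's replacement, applied to resolvents by Chatterjee [15]. The difficulty is to show that *every* replaced observation contributes a factor $\varepsilon/N$. A Taylor expansion in the components would require higher moments.

We use instead the multiple scattering series [16], applied to clusters of far from orthogonal observations. Its terms are contractions of tensors along graphs. Bounding such contractions by writing them as products of operators is a known device; see Mingo and Speicher [17] and Cruz, Cirac and Wild [18]. Tensor networks were applied to sample covariance matrices in [9], under assumptions on all cumulants. We also use the non-commutative little Grothendieck inequality of Pisier and Haagerup [19].

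## 2. Estimates of moment tensors

In Sections 2 and 3, let $\kappa\geqslant2$, $d\leqslant\kappa N$ and $\varepsilon\geqslant N^{-1/2}$, and let $c$ denote a quantity $\kappa^a$. We are given two laws $P_1,P_2$ of a vector $v\in\mathbb R^d$ and a complex matrix $Z=Z^T$, subject to the following conditions.

(A) The matrix $\mathbf Evv^T$ is the same under both laws.

(B) Under both laws, $\mathbf E(e^Tv)^4\leqslant\kappa N^{-2}$, and $\operatorname{var}(v^T\Omega v)\leqslant\kappa\varepsilon^2\|\Omega\|^2$ for real symmetric $\Omega$.

(C) $\|Z\|\leqslant\kappa$, and for some $\omega$ with $|\omega|=1$ and $\operatorname{Re}\omega\geqslant1/\kappa$ the Hermitian part of $\omega Z$ is at least $I/\kappa$.

Put
$$
\mu=N(P_1-P_2),\qquad\bar\mu=N(P_1+P_2),\qquad u=v/\sqrt{1+|v|^2}.
$$
In these two sections, $\mathbf E$ and $\operatorname{var}$ refer to $(P_1+P_2)/2$. By (A), this law also satisfies (B).

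Call a complex function $\psi(v)$ *nearly constant* if $|\psi|\leqslant1$ and $\operatorname{var}\psi\leqslant c\varepsilon^2$. We use the identity $2\operatorname{var}\psi=\mathbf E|\psi(v)-\psi(v')|^2$, where $v'$ is an independent copy of $v$. It shows that variance bounds pass to Lipschitz functions. In particular, a product of at most $a$ nearly constant functions is nearly constant.

**Lemma 2.1.**

1° *For complex $\Omega$, $\operatorname{var}(u^T\Omega u)\leqslant c\varepsilon^2\|\Omega\|^2$.*

2° *For real symmetric $\Omega$, $\operatorname{var}(u^T\Omega u)\leqslant c\varepsilon N^{-1}\|\Omega\|_F^2$.*

3° *For a tensor $Y$ of order $q$, $\mathbf E|\langle Y,u^{\otimes q}\rangle|^2\leqslant cN^{-\lambda_q}\|Y\|_F^2$, where $\lambda_1=\lambda_2=1$, $\lambda_3=3/2$, and $\lambda_q=2$ for $q\geqslant4$.*

*Proof.* In 1° it suffices to take $\Omega$ real symmetric with $\|\Omega\|=1$. The function $p/(1+q)$ is Lipschitz on $\{|p|\leqslant q\}$. Substitute $p=v^T\Omega v$ and $q=|v|^2$, and use (B).

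In 2°, let $\|\Omega\|_F=1$, and split the spectrum of $\Omega$ at the absolute value $h$. One part has spectral norm at most $h$, and the other has trace norm at most $1/h$. By 1° and (B), the standard deviation is at most $c(\varepsilon h+1/(Nh))$. Take $h=(N\varepsilon)^{-1/2}$.

For $q=1$, statement 3° follows from (B). For $q\geqslant2$, its best constant is the norm of the integral operator with kernel $(u^Tu')^q$. By Schur's test, (B) and $|u^Tu'|\leqslant1$, this norm is at most $\sup_u\mathbf E'|u^Tu'|^q\leqslant cN^{-\min(q,4)/2}$. ∎

We call the indices of a tensor its *legs*. A division of the legs into two non-empty groups turns the tensor into a matrix. Let $\|X\|_{\rm fl}$ be the largest spectral norm of these matrices. Then
$$
\|X\|_F\leqslant\sqrt d\,\|X\|_{\rm fl},\qquad |\langle X,u_1\otimes\dots\otimes u_p\rangle|\leqslant\|X\|_{\rm fl}\prod_j|u_j|. \tag{2.1}
$$

**Lemma 2.2.** *If $\psi$ is nearly constant and $p\geqslant2$ is even, then $\|\int\psi\,u^{\otimes p}\,d\mu\|_{\rm fl}\leqslant c\varepsilon$.*

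*Proof.* Let $p=2$. The function $\psi'=\psi/(1+|v|^2)$ is nearly constant. By (A), the integral equals $\int(\psi'-\mathbf E\psi')vv^Td\mu$. The Schwarz inequality and (B) bound its norm by $c\varepsilon$.

Let $p\geqslant6$. For $1\leqslant q<p$ we have $\lambda_q+\lambda_{p-q}\geqslant3$. The Schwarz inequality and 3° give the bound $cN^{-1/2}\leqslant c\varepsilon$.

Let $p=4$. By 3°, $\|\int(\psi-\mathbf E\psi)u^{\otimes4}d\mu\|_F\leqslant c\varepsilon$. Hence we may take $\psi=1$ and test the integral on real symmetric tensors.

*Division $2+2$.* Let $f_j=u^T\Omega_ju$ with $\|\Omega_j\|_F=1$, and let $\bar f_j=\mathbf Ef_j$. Since $\mu$ has total mass zero,
$$
\int f_1f_2\,d\mu=\int(f_1-\bar f_1)(f_2-\bar f_2)\,d\mu+\bar f_1\int f_2\,d\mu+\bar f_2\int f_1\,d\mu .
$$
The first term is at most $c\varepsilon$ in absolute value by 2°. So are the other two, because $|\bar f_j|\leqslant cN^{-1/2}$ by 3°, and $|\int f_jd\mu|\leqslant c\sqrt d\,\varepsilon$ by the case $p=2$.

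*Division $1+3$.* The inequality of [19] states that, for a bounded linear map $\mathcal L$ from a $C^*$-algebra to a Hilbert space, there are states $\varphi_1,\varphi_2$ such that
$$
\|\mathcal L\Omega\|^2\leqslant\|\mathcal L\|^2\big(\varphi_1(\Omega^*\Omega)+\varphi_2(\Omega\Omega^*)\big)\quad\text{for all }\Omega .
$$
Apply it to $\mathcal L\Omega=u^T\Omega u-\mathbf Eu^T\Omega u$. By 1°, there is a real matrix $\rho\geqslant0$ of trace one such that $\operatorname{var}(u^T\Omega u)\leqslant c\varepsilon^2\operatorname{tr}\rho\Omega^2$ for real symmetric $\Omega$. Choose coordinates in which $\rho$ is diagonal with $\rho_1\geqslant\rho_2\geqslant\cdots$.

Let $Y$ be symmetric of order three with $\|Y\|_F=1$. Grouping monomials by their least index, write
$$
\langle Y,u^{\otimes3}\rangle=\sum_i u^{(i)}f_i,\qquad f_i=u^TY_iu,\qquad\sum_i\|Y_i\|_F^2\leqslant9 .
$$
Here $u^{(i)}$ are the coordinates of $u$, and the symmetric matrix $Y_i$ is supported on the indices $\geqslant i$. Therefore $\operatorname{var}f_i\leqslant c\varepsilon^2\rho_i\|Y_i\|_F^2$. By (B),
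$$
\sum_i\Big|\int(e^Tu)\,u^{(i)}(f_i-\mathbf Ef_i)\,d\mu\Big|\leqslant c\varepsilon\sum_i\sqrt{\rho_i}\,\|Y_i\|_F\leqslant c\varepsilon .
$$
The remaining term is $e^T(\int uu^Td\mu)\bar f$, where $\bar f=(\mathbf Ef_i)_i$. By 3°, $|\bar f|\leqslant c$, so the case $p=2$ completes the proof. ∎

A *vertex of size $1$* is a tensor as in Lemma 2.2. A *vertex of size $m\geqslant2$* is a tensor
$$
\int w\;u_1\otimes\dots\otimes u_p\;d\mu(v_1)\cdots d\mu(v_m)
$$
of even order $p\geqslant2$. Here the scalar $w$ and the real vectors $u_j$ are functions of $v_1,\dots,v_m$ such that
$$
|u_j|\leqslant1,\qquad u_ju_j^T\leqslant\sum_iv_iv_i^T,\qquad
\max_i\sup_{v_i}\int|w|\prod_{j\ne i}d\bar\mu(v_j)\leqslant cN^{1-m}. \tag{2.2}
$$
Such a vertex $X$ satisfies
$$
\|X\|_{\rm fl}\leqslant cN^{1-m}\leqslant c\varepsilon^m. \tag{2.3}
$$
Indeed, regard a test tensor $Y$ as a matrix acting on its first leg. Then $|\langle Y,u_1\otimes\dots\otimes u_q\rangle|^2\leqslant|Yu_1|^2\leqslant\sum_i|Yv_i|^2$. The integral of this expression against $|w|\,d\bar\mu^m$ is at most $cN^{1-m}\|Y\|_F^2$. Apply this to both groups of legs and use the Schwarz inequality.

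A *network* is obtained from several vertices by contracting some pairs of legs through the matrix $Z$. The two legs of each pair must belong to different vertices. The other legs are *free*, and their number is even. The size of a network is the sum of the sizes of its vertices. All sizes and numbers of legs below are at most $a$.

**Lemma 2.3.** *A connected network $X$ of size $m$ that has free legs satisfies $\|X\|_{\rm fl}\leqslant c\varepsilon^m$.*

*Proof.* We use induction on the number of vertices. For one vertex, apply Lemma 2.2 or (2.3).

Suppose that two different vertices have free legs. In a spanning tree, delete an edge of the path between them. This divides the vertices into two connected networks $X_1,X_2$, each carrying a free leg of $X$. Consider any division of the free legs of $X$ into non-empty sets of inputs and outputs. We can number the two parts so that $X_1$ carries an input and $X_2$ an output. Regard the legs joining the parts as outputs of $X_1$ and inputs of $X_2$. The matrix of $X$ is then the product of a matrix of $X_1$, a tensor power of $Z$, and a matrix of $X_2$, each tensored with an identity. Its norm is at most $c\|X_1\|_{\rm fl}\|X_2\|_{\rm fl}\leqslant c\varepsilon^m$.

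Suppose now that all free legs belong to one vertex. Its removal leaves connected networks of sizes $m_j$, each attached to it by an even number $q_j\geqslant2$ of legs. By induction, the $j$th network multiplies the integrand of this vertex by $c\varepsilon^{m_j}\psi_j$. Here $\psi_j$ is the value of a tensor $Y_j$ with $\|Y_j\|_{\rm fl}\leqslant1$ on $q_j$ of the vectors of the vertex. By (2.1), $|\psi_j|\leqslant1$.

If the vertex has size at least two, multiplication by $\prod\psi_j$ preserves (2.2), and (2.3) applies. If it has size one, each $\psi_j=\langle Y_j,u^{\otimes q_j}\rangle$ is nearly constant. For $q_j=2$ this is statement 1° of Lemma 2.1. For $q_j\geqslant4$, statement 3° and (2.1) give $\mathbf E|\psi_j|^2\leqslant cd/N^2\leqslant c\varepsilon^2$. Hence Lemma 2.2 supplies the last factor $\varepsilon$. ∎

## 3. Expansion of the resolvent in clusters of observations

Let $v_1,\dots,v_k\in\mathbb R^d$. For a non-empty set $B\subset\{1,\dots,k\}$, let $W_B$ be the matrix with columns $v_i$, $i\in B$. Put
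$$
V_B=W_BW_B^T,\qquad U_B=W_B(I+W_B^TW_B)^{-1/2},\qquad T_B=U_BU_B^T=I-(I+V_B)^{-1}.
$$
The matrix $T_B$ increases with $B$, and $T_B\leqslant I$, $T_B\leqslant V_B$. For disjoint sets define $\theta(B,B')=\|U_B^TZU_{B'}\|_F$. This function is symmetric. It increases in each argument, because $\theta^2=\operatorname{tr}(T_BZT_{B'}Z^*)$. Moreover,
$$
\theta(B,B')^2\leqslant\sum_{j\in B'}|U_B^TZv_j|^2,\qquad\int|U_B^TZv|^4\,d\bar\mu(v)\leqslant c/N. \tag{3.1}
$$
The second bound follows from (B) and is uniform in $W_B$.

Put $\delta=1/(2k^2\kappa)$. Call $B$ *linked* if $\theta(B',B\setminus B')>\delta$ for every non-empty proper subset $B'$. One-point sets are linked. Let $\chi_B$ be the indicator that $B$ is linked. Maximal linked sets are called *clusters*.

**Lemma 3.1.**

1° *The union of two intersecting linked sets is linked. The clusters partition $\{1,\dots,k\}$, and $\theta(B,B')\leqslant\delta$ for different clusters.*

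2° *For $i\in B$ and every $v_i$, $\int\chi_B\prod_{j\in B\setminus\{i\}}d\bar\mu(v_j)\leqslant cN^{1-|B|}$.*

*Proof.* Any division of the union of two intersecting sets into two non-empty parts divides at least one of these sets. Monotonicity of $\theta$ proves the first assertion. For disjoint linked sets $B,B'$, the only further division is into $B$ and $B'$. Hence their union is linked if $\theta(B,B')>\delta$. This proves 1°.

By (3.1), a linked set can be enumerated, starting from $i$, so that each new index $j$ satisfies $|U_{B'}^TZv_j|^2>\delta^2/k$, where $B'$ is the set of preceding indices. For fixed preceding vectors, this condition has $\bar\mu$-measure at most $c/N$. Integrate in reverse order and sum over the enumerations. ∎

Define
$$
F_B=(I-U_B^TU_B+U_B^TZU_B)^{-1},\qquad\Theta_B=U_BF_BU_B^T=W_B(I+W_B^TZW_B)^{-1}W_B^T .
$$
By (C), the Hermitian part of $\omega F_B^{-1}$ is at least $I/\kappa$. Hence these inverses exist and $\|F_B\|\leqslant\kappa$. Write $V=\sum_{i=1}^kv_iv_i^T$.

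**Lemma 3.2.** *We have*
$$
(Z^{-1}+V)^{-1}=Z+\sum_{l\geqslant1}(-1)^l\sum_{B_1,\dots,B_l}Z\Theta_{B_1}Z\cdots\Theta_{B_l}Z, \tag{3.2}
$$
*where the $B_j$ are clusters and consecutive ones are different. The series converges absolutely and uniformly, also after expansion in the entries of the matrices $F_B$.*

*Proof.* After this expansion there are at most $k^{2l}$ terms of length $l$. Each has norm at most $\kappa^{l+2}\delta^{l-1}$, which proves convergence. Write the sum as $X=Z+\sum_BZY_B$, collecting terms according to their first cluster. Then $Y_B=-\Theta_B(X-ZY_B)$. Since $(I+V_BZ)\Theta_B=V_B$, it follows that $Y_B=-V_BX$. Thus $X=Z-ZVX$. ∎

**Theorem 3.1.** *Under conditions* (A)–(C), *for all $k,r\geqslant1$,*
$$
\Big\|\int\big[(Z^{-1}+V)^{-1}\big]^{\otimes r}\,d\mu(v_1)\cdots d\mu(v_k)\Big\|\leqslant\kappa^a\varepsilon^k .
$$

*Proof. Step 1: the terms.* Expand each of the $r$ factors by Lemma 3.2. A term is specified by a family $\mathcal B$ of disjoint sets and by $r$ words, possibly empty. The letters of a word are *visits* $(B,i,i')$, with $B\in\mathcal B$ and $i,i'\in B$. Consecutive visits have different sets, and every member of $\mathcal B$ is visited. There are at most $a(l+1)^rk^{2l}$ terms with $l$ visits in all.

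For $i\in B\in\mathcal B$, let $u_i$ be the corresponding column of $U_B$. Up to sign, a term is the product of four factors:

- the indicator that all members of $\mathcal B$ are clusters;
- a product of $l$ entries of the matrices $F_B$;
- a product $\prod_{i<j}(u_i^TZu_j)^{m_{ij}}$ over indices from different members of $\mathcal B$, with $\sum m_{ij}\geqslant l-r$;
- a tensor product of $r$ matrices, each equal to $Z$ or of the form $Zu_iu_j^TZ$.

Since $k^2\kappa\delta=1/2$, it suffices to bound the integral of each term by $c(\kappa\delta)^l\varepsilon^k$.

Call a pair $\{i,j\}$ *heavy* if $m_{ij}\geqslant4$. On the support of the term, the factor of a heavy pair equals $\delta^{m_{ij}-4}h_{ij}(u_i^TZu_j)^4$, where
$$
h_{ij}=(u_i^TZu_j/\delta)^{m_{ij}-4}\operatorname{ind}(|u_i^TZu_j|\leqslant\delta).
$$
Note that $|h_{ij}|\leqslant1$ everywhere. Take out these powers of $\delta$, and a factor $\kappa$ from each entry of $F_B$. The extracted number is at most $\kappa^l\delta^{l-r-2k^2}\leqslant c(\kappa\delta)^l$. It remains to bound the resulting integral by $c\varepsilon^k$.

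*Step 2: the network.* The indicator that $B$ is a cluster equals $\chi_B\prod_{D\supsetneq B}(1-\chi_D)$. Multiplying out gives at most $a$ signed products $\prod_{D\in\mathcal D}\chi_D$. In each of them $\mathcal D\supset\mathcal B$, and every member of $\mathcal D$ contains a member of $\mathcal B$. Fix one such product.

If some index $i$ belongs to no member of $\mathcal D$, the integrand does not depend on $v_i$. The integral is then zero, because $\mu$ has total mass zero. Otherwise, join two indices whenever they lie in a common member of $\mathcal D$ or form a heavy pair. Call the resulting connected components *groups*.

For a group $G$, let $w_G$ be the product of the scalar factors whose indices all lie in $G$. The remaining occurrences of vectors $u_i$, $i\in G$, are its legs. They correspond to the entrances of the words into $G$ and their exits from it, so their number is positive and even. It is at most $3k^2+2r$, because pairs joining different groups are not heavy. Distinct groups involve distinct variables. Hence the integral is a contraction through $Z$ of the tensors obtained by integrating over each group separately.

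*Step 3: these tensors are vertices.* If $G$ has one element and $p$ legs, then $w_G=\zeta^{p/2}$, where $\zeta=\kappa^{-1}(1+u^T(Z-I)u)^{-1}$. We have $|\zeta|\leqslant1$ and
$$
|\zeta(v)-\zeta(v')|\leqslant\kappa\,|u^T(Z-I)u-u'^T(Z-I)u'|.
$$
By Lemma 2.1, $w_G$ is nearly constant.

Let $|G|\geqslant2$. The first two conditions in (2.2) follow from $u_iu_i^T\leqslant T_B$. To check the third, merge the overlapping members of $\mathcal D$ contained in $G$. This partitions $G$ into sets $G_1,\dots,G_q$, all of which are linked wherever $w_G\ne0$. Heavy pairs connect these sets. Choose a spanning tree of such connections. By monotonicity of $\theta$,
$$
|w_G|\leqslant c\prod_p\chi_{G_p}\prod_{\{p,p'\}\text{ in the tree}}\theta(G_p,G_{p'})^4 .
$$
Fix $i\in G$ and $v_i$, and root the tree at the set containing $i$. Let $G_p$ be a non-root leaf with parent $G_{p'}$. By (3.1),
$$
\int\chi_{G_p}\,\theta(G_{p'},G_p)^4\prod_{j\in G_p}d\bar\mu(v_j)
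\leqslant k\sum_{j\in G_p}\int\chi_{G_p}|U_{G_{p'}}^TZv_j|^4\prod_{j'\in G_p}d\bar\mu(v_{j'})\leqslant cN^{-|G_p|}.
$$
In the $j$th summand we first integrated the variables other than $v_j$ by Lemma 3.1, and then $v_j$ by (3.1). Remove the leaves successively and apply Lemma 3.1 to the root. The result is $cN^{1-|G|}$, as required.

*Step 4.* We have obtained a network of size $k$. Each of its connected components contains an entire non-empty word, and therefore has both a row leg and a column leg. Up to permutations of legs and factors $Z$, our matrix is the tensor product of matrices of these components. Lemma 2.3 bounds its norm by $c\varepsilon^k$. ∎

## 4. Principal parts of arbitrary order

We return to the notation of the Introduction.

**Lemma 4.1.** *Let $1\leqslant k\leqslant N$. Let $x_{k+1},\dots,x_N$ be independent, with arbitrary laws of mean zero and covariance matrix $\Sigma$. Then*
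$$
\Big\|\mathbf E\int H^{\otimes r}\prod_{i=1}^kd(P-Q)(x_i)\Big\|\leqslant c\,(\varepsilon/N)^k,
$$
*where $c$ and $\varepsilon$ are computed for $P$.*

*Proof.* Since $\|H\|\leqslant1/\cos(\phi/2)$ and $\varepsilon\geqslant N^{-1/2}$, we may assume that $N$ exceeds any given number depending only on $k,r$.

Let $J$ be the embedding of $\mathbb R^n$ as the first $n$ coordinates of $\mathbb R^{n+1}$. Put
$$
w_i=N^{-1/2}\big(\sqrt{|t|}\,x_i,\,1\big),\qquad A=JJ^T+\sum_{i>k}w_iw_i^T .
$$

We first bound the moments of $\|A^{-1}\|$. Let $\bar x_*$ be the mean of any $q$ of the observations with $i>k$. The quadratic form of $A$ at $(h,h_0)\in\mathbb R^n\times\mathbb R$ is at least
$$
|h|^2+(q/N)\big(h_0+\sqrt{|t|}\,h^T\bar x_*\big)^2 .
$$
Hence $A>0$ and $\|A^{-1}\|\leqslant1+2N/q+2|t||\bar x_*|^2$. The expectation of this bound is at most $1+2(1+\tau y)N/q$. For an integer $b\leqslant a$, take $b$ disjoint subsamples of size $q\geqslant N/(4b)$ and multiply the corresponding independent bounds. This gives
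$$
\mathbf E(1+\|A^{-1}\|)^b\leqslant c. \tag{4.1}
$$

Now condition on the observations with $i>k$. Put
$$
v_i=A^{-1/2}w_i,\qquad D=A^{-1/2}J,\qquad Z^{-1}=I+(\exp(-i\phi)-1)DD^T .
$$
Then $\|D\|\leqslant1$. Taking the Schur complement of the last diagonal entry gives
$$
\exp(i\phi)H=J^T\Big(\exp(-i\phi)JJ^T+\sum_{j=1}^Nw_jw_j^T\Big)^{-1}J=D^T\Big(Z^{-1}+\sum_{j=1}^kv_jv_j^T\Big)^{-1}D .
$$

We check conditions (A)–(C) for the laws of $v_i$ induced by $P$ and $Q$, with $\kappa=c(1+\|A^{-1}\|)^2$. Condition (A) holds because $P$ and $Q$ have equal first and second moments. The matrix $Z^{-1}$ is orthogonally diagonalizable, with eigenvalues on the chord from $1$ to $\exp(-i\phi)$. Hence (C) holds with $\omega=\exp(-i\phi/2)$. For symmetric $\Omega$ of norm one, $\operatorname{var}(x^T\Omega x)$ is at most $4n^2M\gamma$ under $P$ and at most $2nM$ under $Q$. Under both laws, $\mathbf E(e^Tx)^4\leqslant3M$. These bounds give (B) for $w_i$ with constant $c$, and hence for $v_i$ with constant $\kappa$.

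Theorem 3.1 bounds the conditional integral by $\kappa^a(\varepsilon/N)^k$. Average this bound using (4.1). ∎

**Theorem 4.1 (main theorem).** *Let $\mathbf Ex=0$ and $0<M<\infty$. For all $n$, all $1\leqslant k\leqslant N$, all $r\geqslant1$ and all $t\in\mathbb C\setminus(-\infty,0)$,*
$$
\big\|\mathbf EH^{\otimes r}-\Pi_k\big\|\leqslant\Lambda^a\,(\gamma+1/N)^{k/2},
$$
*where $\Pi_k$ is defined by* (1.1) *and $a$ depends only on $k$ and $r$.*

*Proof.* The matrix $H$ is a symmetric function of the observations. Hence $\Delta^kg(j)$ is the integral in Lemma 4.1, with $j$ of the remaining observations drawn from $P$ and the others from $Q$. Newton's formula with remainder reads
$$
g(N)-\Pi_k=\sum_{j=0}^{N-k}\binom{N-1-j}{k-1}\Delta^kg(j).
$$
The coefficients sum to $\binom Nk\leqslant N^k$, so Lemma 4.1 proves the theorem. ∎

**Example.** Suppose that $\Lambda$ is bounded and $\gamma\leqslant N^{-\alpha}$ for some $\alpha>0$. Then, for a suitable fixed $k$, the remainder is smaller than any prescribed power of $1/N$, even if the population has no moments above the fourth. For $t\geqslant0$, the cases $r=1,2$ determine $\operatorname{var}(e^THe)$ to the same accuracy. Theorem 1.1 gives only an upper bound for this variance.

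Let $\Pi_k[f]$ be the expression (1.1) formed for $f(C)$ in place of $H^{\otimes r}$.

**Theorem 4.2.** *For each $k$ there is an integer $b$ such that, under the assumptions of Theorem* 4.1, *every $f\in C^b(\mathbb R)$ supported in $[-1,1]$ satisfies*
$$
\|\mathbf Ef(C)-\Pi_k[f]\|\leqslant(2+\sqrt M+y)^a\,\|f\|_{C^b}\,\varepsilon^k .
$$

*Proof.* By the Helffer–Sjöstrand formula [20], $f(C)=\pi^{-1}\int\bar\partial\tilde f(z)(C-z)^{-1}d^2z$. Here $\tilde f$ is supported in $\{|z|\leqslant2\}$ and $|\bar\partial\tilde f|\leqslant a_b\|f\|_{C^b}|\operatorname{Im}z|^{b-1}$. For $t=-1/z$ we have
$$
(C-z)^{-1}=tH,\qquad|t|\leqslant|\operatorname{Im}z|^{-1},\qquad\cos(\phi/2)\geqslant|\operatorname{Im}z|/4 .
$$
Theorem 4.1 bounds the remainder for $(C-z)^{-1}$ by $(2+\sqrt M+y)^a|\operatorname{Im}z|^{-a}\varepsilon^k$. Take $b\geqslant a+1$ and integrate. ∎

Other compact supports are covered by rescaling $x$.

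## 5. Calculation of the principal parts

In this section $t\geqslant0$ and $r=1$. We remove the integration over a large normal sample from (1.1). The method is the standard one of Gaussian integration by parts, or loop equations (compare [21]). We give the proof because uniformity in the matrix $A$ below is needed.

Let $A\geqslant I$ be a non-random $n\times n$ matrix and $0\leqslant m\leqslant N$. Put $S_m=N^{-1}\sum_{i=1}^mz_iz_i^T$, with independent $z_i\sim Q$. The function
$$
\varphi_A(s)=s+tsN^{-1}\operatorname{tr}\Sigma(A+ts\Sigma)^{-1},\qquad s\geqslant0,
$$
satisfies $\varphi_A(0)=0$, $\varphi_A'\geqslant1$ and $|\varphi_A''|\leqslant c$. Let $s\in[0,1]$ be the root of $\varphi_A(s)=m/N$, and put
$$
R=(A+ts\Sigma)^{-1},\qquad X=t\Sigma R,\qquad\rho_q=N^{-1}\operatorname{tr}X^q,\qquad\beta=\frac1{\varphi_A'(s)}=\frac1{1+\rho_1-s\rho_2}.
$$

**Lemma 5.1.** *For every integer $L\geqslant1$, a finite recursion gives a polynomial $p_L$ in $X,1/N,s,\beta,\rho_0,\rho_1,\dots$, with numerical coefficients, such that*
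$$
\mathbf E(A+tS_m)^{-1}=\mathcal W_L(m,A)+O(N^{-L}),\qquad \mathcal W_L(m,A)=R+N^{-1}A^{-1}p_L,
$$
*uniformly in $A$ and $m$.*

*Proof.* Conjugation by $A^{-1/2}$ reduces the problem to $A=I$, $t=1$ and a covariance matrix $K$ with $\|K\|\leqslant\tau$. Write $S=S_m$ and
$$
G=(I+S)^{-1},\qquad\xi_l=N^{-1}\operatorname{tr}G^l,\qquad\eta=\xi_1-N^{-1}\operatorname{tr}R .
$$
Then $R=I-sX$, $GS=I-G$, $\beta^{-1}=1+N^{-1}\operatorname{tr}RX$, and $s+\eta=m/N-y+\xi_1\geqslant0$.

Let $\Psi$ be a polynomial in $\xi_1,\xi_2,\dots$, with partial derivatives $\Psi_j$. Gaussian integration by parts in $\mathbf E[\Psi G^lS]$ gives, for $l\geqslant1$,
$$
\begin{aligned}
\mathbf E[\Psi G^l]={}&\mathbf E[\Psi G^{l-1}]R+\sum_{p=1}^{l-1}\mathbf E\big[\Psi(\xi_{l-p}-\xi_{l+1-p})G^p\big]X\\
&+\mathbf E\Big[-\eta\Psi G^l+\frac lN\Psi G^{l+1}S+\frac2{N^2}\sum_jj\Psi_jG^{l+j+1}S\Big]X .
\end{aligned} \tag{5.1}
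$$

Changing one observation changes $\eta$ by at most $1/N$. By the bounded differences inequality, every fixed $L^p$ norm of $\eta-\mathbf E\eta$ is $O(N^{-1/2})$. For $l=1$ and $\Psi=1$, formula (5.1) then gives $\mathbf EG\,(I+\bar sK)=I+O(N^{-1/2})$, where $\bar s=s+\mathbf E\eta\geqslant0$. Solving for $\mathbf EG$ and taking the trace, we find $\varphi_I(\bar s)=m/N+O(N^{-1/2})$. Since $\varphi_I'\geqslant1$, it follows that $\mathbf E\eta=O(N^{-1/2})$.

Assign the weight $w=2i+j$ to a monomial $N^{-i}\eta^j\xi_{l_1}\cdots\xi_{l_q}G^l$, where $l_1,\dots,l_q\geqslant2$ and $l\geqslant0$. Its expectation is $O(N^{-w/2})$. Call a quantity *expandable* if it equals a polynomial in the variables of the lemma up to $O(N^{-L})$. This property is preserved under multiplication by such polynomials and under $N^{-1}\operatorname{tr}$. We prove by descending induction on $w$ that expectations of all monomials are expandable. This is clear for $w\geqslant2L$.

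Let $\Psi$ be a scalar monomial of weight $w$, and write $\equiv$ for equality up to expandable quantities. The second line of (5.1) has weight greater than $w$. Induction on $l$ therefore gives $\mathbf E[\Psi G]\equiv(\mathbf E\Psi)R$ and
$$
\mathbf E[\Psi G^l]\equiv-\mathbf E[\Psi\xi_l]RX+\mathbf E[\Psi q_l],\qquad l\geqslant2,
$$
where $q_l$ is a polynomial in $\xi_2,\dots,\xi_{l-1}$ and the variables of the lemma. Taking the trace, we obtain $\mathbf E[\Psi\xi_l]\equiv\beta\,\mathbf E[\Psi N^{-1}\operatorname{tr}q_l]$. We can thus eliminate $G$ and then all the $\xi_l$, beginning with the largest index.

There remains $\Psi=N^{-i}\eta^j$. If $j=0$, there is nothing to prove. If $j\geqslant1$, apply (5.1) with $l=1$ to $N^{-i}\eta^{j-1}$. This gives
$$
\mathbf E[N^{-i}\eta^{j-1}(G-R)]\equiv-\mathbf E[\Psi G]X\equiv-(\mathbf E\Psi)RX .
$$
Taking the trace yields $\mathbf E\Psi\equiv0$, and the induction is complete.

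None of the reductions lowers the weight. Hence monomials of positive weight produce polynomials divisible by $1/N$. By (5.1), $\mathbf EG-R$ consists of such terms, which proves the lemma. ∎

For $j<N$, let $C_j$ be the sample covariance matrix of $x_1,\dots,x_j$ together with $N-j$ copies of $z/\sqrt{N-j}$, where $z\sim Q$ is independent of the $x_i$. Put
$$
\tilde g(j)=\mathbf E\,\mathcal W_{2k}(N-j-1,\,I+tC_j).
$$
This is an integral of an algebraic function of only $j+1$ vectors.

**Theorem 5.1.** *For $t\geqslant0$ and $1\leqslant k\leqslant N$,*
$$
\mathbf EH=\sum_{j=0}^{k-1}\binom Nj\Delta^j\tilde g(0)+O(\varepsilon^k).
$$

*Proof.* The scatter matrix of a normal sample is independent of its mean. Hence the sample covariance matrix defining $g(j)$ has the law of $C_j+S_{N-j-1}$, with independent summands. By Lemma 5.1, $g(j)-\tilde g(j)=O(N^{-2k})$. Replacing $g$ by $\tilde g$ changes (1.1) by $O(N^{-k})$. Apply Theorem 4.1. ∎

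**Theorem 5.2.** *Let $t\geqslant0$ and $N\geqslant2$. Define $s>0$ and $R=(I+ts\Sigma)^{-1}$ by the equation $s=1-y+N^{-1}\operatorname{tr}R$. Then*
$$
\Big\|\mathbf EH-R-tR\Big(s\Sigma-\mathbf E\frac{xx^T}{1+tx^TRx/N}\Big)R\Big\|\leqslant c\,(\gamma+1/N).
$$

*Proof.* We have $tC_1=vv^T$, where $v=\sqrt{t/N}\,\tilde x$ and $\tilde x=\sqrt{1-1/N}\,x-z/\sqrt N$. Put $A=I+vv^T$ and $m=N-2$. Up to $O(N^{-2})$, the matrices $g(1)$ and $g(0)$ are the expectations of $\mathcal W_2(m,A)$ for $x\sim P$ and $x\sim Q$, respectively. In both cases $\mathbf Evv^T=t\Sigma/N$ and $\operatorname{var}(v^T\Omega v)\leqslant c\varepsilon^2\|\Omega\|^2$.

Let $s_0,R_0,\beta_0$ correspond to the pair $(m,I)$. Then $|s_0-s|\leqslant2/N$ and $R_0\geqslant I/(1+\tau)$. Also
$$
(A+ts_0\Sigma)^{-1}=R_0-Y,\qquad Y=\frac{R_0vv^TR_0}{1+v^TR_0v}.
$$
The matrix $Y$ has rank at most one and norm at most one. Put $\psi=t\operatorname{tr}\Sigma Y$. Then $\varphi_A(s_0)=(m-s_0\psi)/N$ and $\varphi_A'(s_0)=\beta_0^{-1}+O(1/N)$. Therefore, uniformly in $v$, the root corresponding to $(m,A)$ is $s_0+\beta_0s_0\psi/N+O(N^{-2})$. All scalar arguments of $p_2$ change by $O(1/N)$. Consequently,
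$$
\mathcal W_2(m,A)=\mathcal W_2(m,I)-Y-N^{-1}\beta_0s_0\psi\,tR_0\Sigma R_0+N^{-1}Y'+O(N^{-2}).
$$
Here $Y'$ is a sum of at most $a$ terms $h(v)B_1vv^TB_2$, with $|h|\leqslant c$ and with non-random $B_1,B_2$ of norm at most $c$. Thus $\mathbf EY'=O(1/N)$.

Further, $\psi=p/(1+q)$, where $p,q$ are quadratic forms in $v$ satisfying $0\leqslant p\leqslant\tau q$. On this convex set the second derivatives of $p/(1+q)$ are bounded by $c$. The means of $p,q$ agree under the two laws, so $\mathbf E_P\psi-\mathbf E_Q\psi=O(\varepsilon^2)$. Theorem 4.1 with $k=2$ now gives
$$
\mathbf EH=R-N(\mathbf E_PY-\mathbf E_QY)+O(\varepsilon^2). \tag{5.2}
$$

Replacing $R_0$ by $R$ changes $N\mathbf EY$ by $O(1/N)$. The same is true when $\tilde x$ is replaced by $x$. To see this, put $q(x)=tx^TRx/N$ and $f(x)=t(e^Tx)^2/(1+q(x))$. The factor $\sqrt{1-1/N}$ changes $f$ by a relative amount $O(1/N)$. In the Taylor expansion in $z/\sqrt N$, the linear term has mean zero, while
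$$
|D^2f(x')[z,z]|\leqslant a\big(t(e^Tz)^2+t^2(e^Tx')^2|z|^2/N\big).
$$
Hence the remainder has expectation $O(1/N)$.

Finally, $s=1/(1+\mathbf Eq)$, so $1/(1+q)=s-s^2(q-\mathbf Eq)+O((q-\mathbf Eq)^2)$. Under $Q$, Wick's formula shows that both $\operatorname{cov}(t(e^Tx)^2,q)$ and $\mathbf E\,t(e^Tx)^2(q-\mathbf Eq)^2$ are $O(1/N)$. Thus $N\mathbf E_QY=tsR\Sigma R+O(1/N)$. Substitute these expressions in (5.2). ∎

## 6. Unimprovability of the remainder

For fixed $\Sigma,N,t$, the principal part $\Pi_k$ has the form $\mathbf E_P\Phi(x_1,\dots,x_{k-1})$, with a kernel $\Phi$ that does not depend on $P$. We show that no other kernel gives a better order.

**Theorem 6.1.** *Fix $k\geqslant1$. Let $n=N$, $t=1$, and let $\eta=\eta_N\to0$ with $\eta\geqslant N^{-1/2}$. Let $\mathfrak K_N$ be the class of populations with $\mathbf Ex=0$, $\Sigma=I$, $M\leqslant7$ and $\varepsilon\leqslant4\eta$. There is $b_k>0$ such that, for all large $N$ and every matrix kernel $\Phi$ integrable for these populations,*
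$$
\sup_{P\in\mathfrak K_N}\big\|\mathbf E_PH-\mathbf E_P\Phi(x_1,\dots,x_{k-1})\big\|\geqslant b_k\eta^k .
$$
*For $k=1$, the kernel is an arbitrary constant matrix.*

*Proof.* Assume that $\eta\leqslant1/2$, and let $z$ be standard normal in $\mathbb R^{n-1}$. For $0\leqslant\alpha\leqslant1$, define $P_\alpha$ as the following mixture, with equally likely signs in the last row.

| Type | Observation | Probability |
|---|---|---|
| 1 | $\mathbf N(0,I_n)$ | $1-\alpha$ |
| 2 | $(0,z)$ | $\alpha(1-2\eta)$ |
| 3 | $(0,\sqrt2\,z)$ | $\alpha\eta$ |
| 4 | $(\pm\eta^{-1/2},0)$ | $\alpha\eta$ |

All these laws have mean zero and covariance matrix $I$. For $\alpha\leqslant\eta$ we have $1\leqslant M\leqslant3+12\eta^2+1\leqslant7$. For $0\leqslant\Omega\leqslant I$, the conditional mean square of $(x^T\Omega x-\operatorname{tr}\Omega)/n$ is at most $3/N$ for types 1 and 2, at most $9$ for type 3, and at most $1$ for type 4. Hence $\gamma\leqslant13\eta^2$ and $P_\alpha\in\mathfrak K_N$ for $\alpha\leqslant\eta$.

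Put $f_N(\alpha)=\mathbf E_{P_\alpha}H_{11}$. Since $P_\alpha=Q+(\alpha/\eta)(P_\eta-Q)$,
$$
f_N^{(j)}(\alpha)=\eta^{-j}\frac{N!}{(N-j)!}\,\mathbf E\int H_{11}\prod_{i=1}^jd(P_\eta-Q)(x_i),
$$
where the other observations have law $P_\alpha$. By Lemma 4.1, each fixed derivative of $f_N$ is bounded on the whole interval $[0,1]$, uniformly in $N$.

We now find the limit of $f_N(\alpha)$. Let $\xi\in\mathbb R^N$ be the column of first components of the observations, $Y$ the $N\times(N-1)$ matrix of the other components, and $D$ the centering projection in $\mathbb R^N$. By the Schur formula,
$$
1/H_{11}=1+N^{-1}\xi^TB\xi,\qquad B=D(I+DYY^TD/N)^{-1}D .
$$
We have $0\leqslant B\leqslant I$, and $B$ differs from $B'=(I+YY^T/N)^{-1}$ by a matrix of rank at most four.

Given the types and $Y$, the $\xi_i$ are independent and symmetric. Their variances $\sigma_i^2$ belong to $\{0,1,1/\eta\}$, and their fourth moments are at most $3\sigma_i^4$. The conditional variance of $N^{-1}\xi^TB\xi$ is therefore at most $2(N^2\eta)^{-1}\sum\sigma_i^2$, which has expectation $2/(N\eta)\to0$. The conditional mean is $N^{-1}\sum\sigma_i^2B'_{ii}+O(1/(N\eta))$.

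For type 4 we have $B'_{ii}=1$, so the contribution of this type tends to $\alpha$ in probability. To treat type 1, replace the rows of $Y$ of types 3 and 4 by new standard normal rows. The number of these rows is $o(N)$ in probability, so by the rank bound the contribution of type 1 changes by $o(1)$ in probability. The new matrix is independent of the types. By the Marchenko–Pastur theorem [2], the normalized trace of its resolvent tends to the positive root $\sigma$ of $\sigma(1+\sigma)=1$. The contribution of type 1 thus tends to $(1-\alpha)\sigma$. By bounded convergence,
$$
f_N(\alpha)\to f(\alpha)=\frac1{1+\sigma+(1-\sigma)\alpha}.
$$

The derivative bounds and the Arzelà–Ascoli theorem imply that $f_N^{(k)}\to f^{(k)}$ uniformly on $[0,1]$. The function $f^{(k)}$ has no zeros there. Hence, for large $N$, the $k$th difference of $f_N$ at the points $0,\eta/k,\dots,\eta$ has absolute value at least $2^kb_k\eta^k$, for some $b_k>0$. On the other hand, $\mathbf E_{P_\alpha}\Phi_{11}$ is a polynomial in $\alpha$ of degree less than $k$, so its $k$th difference vanishes. At one of these $k+1$ points the error is therefore at least $b_k\eta^k$. ∎

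## Discussion

The two parameters $M$ and $\gamma$ of [1] control the expansion of the expected resolvent to every fixed order. Normal theory is the first term of this expansion. Each further non-normal observation admitted into the principal part gains a factor $\sqrt{\gamma+1/N}$, and Theorem 6.1 shows that this gain is exact in the worst case. In particular, the error of order $\gamma+1/N$ in Theorem 5.2 cannot be reached by any formula involving only $\Sigma$, $N$ and $t$.

The expansion is informative only when $\varepsilon$ is small. The exponents $a$ have not been computed, so for $k=1$ the explicit constant of Theorem 1.1 is not improved, and we make no claim for $k$ growing with $N$. Our results concern expectations and joint moments. They do not replace the local laws [8]–[10], which control random fluctuations near the spectrum under stronger assumptions.
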